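\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\bw{{\mathbf w}}\def\bW{{\mathbf W}}\def\bx{{\mathbf x}}
\def\bv{{\mathbf v}}\def\bff{{\mathbf f}}\def\bb{{\mathbf b}}
\def\bc{{\mathbf c}}\def\bh{{\mathbf h}}
\def\bmu{{\boldsymbol\mu}}\def\bnu{{\boldsymbol\nu}}\def\bxi{{\boldsymbol\xi}}
\def\beps{{\boldsymbol\epsilon}}\def\bzeta{{\boldsymbol\zeta}}
\def\tO{\widetilde O}\def\Lt{L_{\rm test}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sim}{Sim}

\title{On the Separation between Multi-modal and Single-modal Contrastive Learning: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

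\begin{document}
\maketitle

\begin{abstract}
Huang et al.\ (NeurIPS 2024) compare single-modal and multi-modal contrastive learning for ReLU encoders on signal-noise data. They state that both methods reach small training loss and that only the multi-modal method transfers to a downstream task. We give a short, self-contained analysis of this model. Its main observation is that, in single-modal training, the negative pairs only shift a threshold inside the ReLU. In both settings, convergence follows by taking the logarithm of a bounded product. The published statements cannot be proved verbatim: the multi-modal test guarantee is false, and the single-modal one needs a bound on the norm of the test signal. We give counterexamples to both. With that bound, and the constants used in the original proof, we prove the single-modal theorem. We prove the multi-modal theorem under a corrected condition on the test signal and an initialization bound weaker than the one the original proof uses implicitly. Finally, we exhibit one test distribution on which the two methods provably differ.
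\end{abstract}

\section{Introduction}

The success of image-text pre-training, as in CLIP \cite{clip}, raises the question of what a second modality provides that data augmentation does not. Huang, Han, Chen, Cao, Xu and Suzuki \cite{huang} proposed an answer in a model where each input has a signal patch and a noise patch. Signal learning and noise memorization both start with exponential growth. With one modality the noise wins this race, and a second modality with a stronger signal reverses the outcome. Their Theorems 4.2 and 4.3 conclude that the downstream errors are $\Theta(1)$ and $o(1)$, respectively.

The argument in \cite{huang} has nearly forty auxiliary statements. It sorts samples by label and activation pattern and tracks coupled sums over these groups. It then proves convergence by constructing reference weights, bounding the gradient norm and telescoping a distance. We need none of these devices, and use six lemmas in all. Our contributions are the following.

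\begin{itemize}[leftmargin=*]
\item \emph{A short optimization analysis.} Each single-modal noise activation has, up to a negligible error, the form $A\,\sigma(g-\theta)$. Here $g$ is its normalized initial value, $A$ is an amplitude and $\theta$ is a threshold. The multi-modal dynamics are controlled by one amplitude per class. The logarithms of the amplitudes bound the accumulated loss, so bounded amplitudes imply convergence.
\item \emph{A two-sided bound for linear heads.} One elementary lemma gives all the downstream conclusions. It also shows that the downstream claims of \cite{huang} need correction.
\item \emph{A valid separation.} We find a test signal on which every single-modal head has constant error and some multi-modal head has vanishing error.
\end{itemize}

Section~\ref{sec:main} lists the differences from the published statements. In particular, we do not settle multi-modal training for the largest initializations that those statements allow.

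\section{Related Work}

\textbf{Feature Learning in Contrastive Models.} The closest work is \cite{huang}. The model, the target theorems and the comparison of exponential growth rates all come from there, and we know of no other proof of those theorems. Wen and Li \cite{wen} analyze single-modal learning with an explicit bias that is raised during training. The encoder here has no bias, and our threshold is produced by the negative pairs. Zhang and Cao \cite{zhangcao} study SimCLR followed by supervised fine-tuning on signal-noise data.

\textbf{Training on Nearly Orthogonal Data.} From Cao et al.\ \cite{cao} we take the separation of signal and noise coordinates by near orthogonality, and the argument that a coordinate stops growing once its loss derivative is below the reciprocal of the time horizon. Our comparison of amplitudes adapts the loss-ratio argument of Chatterji and Long \cite{chatterji}, developed for neural networks in \cite{frei,kou}.

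\textbf{Symmetry of ReLU Networks.} The odd part of a two-layer bias-free ReLU network is linear; see \cite{basri,zhang}. Our bounds for linear heads apply this known fact to the test distribution.

\section{Problem Setting}

\paragraph{Notation.} Let $\sigma(x)=\max\{x,0\}$, applied coordinatewise to vectors. The norm $\|\cdot\|$ is Euclidean or spectral. For $g\sim\mathcal N(0,1)$ put
\[
P(\theta)=\mathbb P(g>\theta),\qquad \phi(\theta)=\mathbb E\,\sigma(g-\theta),\qquad \psi(\theta)=\mathbb E\,\sigma(g-\theta)^2 .
\]
We often omit the time index, and write $x^+$ for the value of $x$ one step later.

\paragraph{Data Model.} The setting is that of \cite{huang}. For $i\in[n]$, let $y_i$ be a uniform sign and set
\[
\bx_i=(y_i\bmu,\bxi_i),\qquad \widehat\bx_i=(y_i\bmu,\bxi_i+\beps_i),\qquad \widetilde\bx_i=(y_i\widetilde\bmu,\widetilde\bxi_i).
\]
These are the input, its augmentation and its second modality. The signals $\bmu,\widetilde\bmu\in\mathbb R^d$ are fixed. The labels and the vectors $\bxi_i,\widetilde\bxi_i\sim\mathcal N(0,\sigma_\xi^2\mathbf I)$ and $\beps_i\sim\mathcal N(0,\sigma_\epsilon^2\mathbf I)$ are independent. Sample $i$ has a fixed set of negatives $N_i\subseteq\{j:y_j\ne y_i\}$, chosen independently of the noise and the initialization.

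\subsection{Single-modal Contrastive Learning}

The encoder is $\bh(\bx)=\sigma(\bW\bx^{(1)})+\sigma(\bW\bx^{(2)})$. The matrix $\bW\in\mathbb R^{m\times d}$ has rows $\bw_r$ and starts with independent $\mathcal N(0,\sigma_0^2)$ entries. With $\mathrm{sg}$ denoting stop-gradient and $\tau>0$ a constant temperature, define the similarity, the margins and the loss by
\begin{gather*}
\Sim(\bx,\bx')=\frac1m\sum_{p=1}^2\ip{\sigma(\bW\bx^{(p)})}{\mathrm{sg}\,\sigma(\bW\bx'^{(p)})},\\
D_{ij}=\frac{\Sim(\bx_i,\widehat\bx_i)-\Sim(\bx_i,\bx_j)}{\tau},\qquad
L=\frac1n\sum_{i=1}^n\log\Big(1+\sum_{j\in N_i}e^{-D_{ij}}\Big).
\end{gather*}
Training is gradient descent with step size $\eta$ and the convention $\sigma'(0)=0$.

\subsection{Multi-modal Contrastive Learning}

A second matrix $\widetilde\bW$ is initialized independently in the same way. In $D_{ij}$, the second arguments of $\Sim$ become $\widetilde\bx_i$ and $\widetilde\bx_j$, and they are encoded by $\widetilde\bW$. Exchanging the modalities defines $\widetilde D_{ij}$. Now $L$ is the sum of the two resulting losses, and both matrices are updated at each step.

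\subsection{Downstream Task Evaluation}

Fix $\bnu\in\mathbb R^d$. A test input is $\bx=(y\bnu,\bzeta)$, with a uniform sign $y$ and independent $\bzeta\sim\mathcal N(0,\sigma_\xi^2\mathbf I)$. The theorems of \cite{huang} do not specify the linear head, so we use the best one:
\[
\Lt=\inf_{\bc\in\mathbb R^m}\mathbb P\big(y\ip{\bc}{\bh(\bx)}\le0\big).
\]
Ties count as errors, since otherwise the zero head would be perfect. The only condition on the test signal in \cite{huang} is
\begin{equation}\label{eq:old}
\ip{\bnu}{\bmu}=O(\|\bmu\|^2d^{-1/2}).
\end{equation}

\section{Main Results}\label{sec:main}

Let $\varepsilon\in(0,1)$ be the target loss, let $K$ be a sufficiently large absolute constant, and put
\[
\Lambda=\log\frac{dm}{\varepsilon},\quad \delta=\Lambda^{-K},\quad
\alpha=\sigma_0\sigma_\xi\sqrt{\frac d\tau},\quad \beta=\frac{\eta\sigma_\xi^2d}{nm\tau},\quad
\kappa=\frac{n\|\bmu\|^2}{\sigma_\xi^2d}=n\cdot\mathrm{SNR}^2 .
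\]
Throughout, $d$ is sufficiently large and $o(1)$ refers to $d\to\infty$.

\begin{assumption}\label{ass}
(1) $n/\sqrt d\le\delta\alpha$. (2) $\beta\le\min\{1/20,1/(\kappa C_\mu)\}$. (3) $\alpha\le\delta$. (4) $m,n,M\ge\delta^{-2}$, where every $|N_i|$ lies between $(1-\delta\Lambda)M$ and $(1+\delta\Lambda)M$. (5) $\sigma_\epsilon\le\delta\sigma_\xi$. (6) $\kappa=\Theta(1)$. (7) $\|\widetilde\bmu\|=C_\mu\|\bmu\|$ for a constant $C_\mu\ge2.66$.
\end{assumption}

This is Assumption 4.1 of \cite{huang}, with its logarithmic factors made explicit and some unneeded conditions removed. That assumption leaves $M$ and the constant in (6) unspecified. The proofs there use $M\approx n/2$, with $\kappa\le1.8$ for one modality and $\kappa\ge1.7$ for two (Appendices C.1 and D.1). Item (4) includes this $M$, and we use the same ranges of $\kappa$. The time scale is also the same:
\[
T=\lceil\Lambda^3/(\beta\varepsilon)\rceil=\widetilde\Theta(\eta^{-1}mn\sigma_\xi^{-2}d^{-1}\varepsilon^{-1}).
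\]

\begin{theorem}[Single-Modal Contrastive Learning]\label{thm:single}
Let Assumption~\ref{ass} hold with $\kappa\le1.8$. With probability at least $1-1/d$:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $L\le\varepsilon$ at all but an $O(1/\Lambda)$ fraction of the times in $[T,2T)$.
\item $\Lt=\Theta(1)$ at all times, provided $\bnu$ satisfies \eqref{eq:old} and
\begin{equation}\label{eq:norm}
\min\{m+n,d\}\,\|\bnu\|^2=O(\sigma_\xi^2d).
\end{equation}
\end{enumerate}
\end{theorem}

Part (1) gives a time $T^*=\Theta(T)$ with loss at most $\varepsilon$. This time may depend on the run, as it does in the proofs of \cite{huang}. Condition \eqref{eq:norm} follows from \eqref{eq:old} when $\bnu$ is parallel to $\bmu$. It also holds when $\|\bnu\|=O(\|\bmu\|)$ and $m=O(n)$.

\begin{theorem}[Multi-Modal Contrastive Learning]\label{thm:multi}
Let Assumption~\ref{ass} hold with $\kappa\ge1.7$ and $\alpha\le\delta/\sqrt n$. With probability at least $1-1/d$:
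\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $L\le\varepsilon$ at all but an $O(1/\Lambda)$ fraction of the times in $[T,2T)$.
\item $\Lt=o(1)$ at all times in $[T,2T)$, provided $a=\ip{\bnu}{\bmu}/\|\bmu\|^2$ satisfies
\begin{equation}\label{eq:new}
\delta|a|\ge\max\Big\{\frac{\alpha}{\sqrt m},\ \frac{\alpha\|\bnu\|}{\sigma_\xi\sqrt d},\ \sqrt{\frac nd}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

The bound $\alpha\le\delta/\sqrt n$ is stronger than the stated assumption of \cite{huang}, but weaker than what its proof uses. The last display of Appendix D.1.3 there needs $\sigma_\xi\sqrt{\sigma_0d/\|\bmu\|}=\tO(n^{-1/2})$, that is, $\alpha=\tO(n^{-3/2})$. Condition \eqref{eq:new} replaces \eqref{eq:old}. It holds for every fixed nonzero multiple of $\bmu$, which is the kind of test signal used in the synthetic experiment of \cite{huang}. The next result shows that the conditions on $\bnu$ had to change.

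\begin{proposition}[Counterexamples]\label{prop:false}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The signal $\bnu=\bmu/\sqrt d$ satisfies \eqref{eq:old}, and $\Lt\ge1/4-o(1)$ for every matrix $\bW$. Moreover, Theorem~\ref{thm:single}(2) also holds for the multi-modal encoder. Thus Theorem 4.3 of \cite{huang} is false as stated.
\item Suppose $\kappa\le1.8$, $m/n\to\infty$, $\bnu\perp\bmu$ and $\|\bnu\|=\|\bmu\|$. With probability at least $1-1/d$, the single-modal encoder has $\Lt=o(1)$ throughout $[T,2T)$. Thus \eqref{eq:norm} cannot be omitted.
\end{enumerate}
\end{proposition}

Theorems~\ref{thm:single} and~\ref{thm:multi} concern different test signals. The intended comparison nevertheless holds on a common one.

\begin{theorem}[Separation]\label{thm:sep}
Let Assumption~\ref{ass} hold with $1.7\le\kappa\le1.8$, $\alpha\le\delta/\sqrt n$ and $m\le n^2$. Take $\bnu=\alpha\sqrt{n/m}\,\bmu$. With probability at least $1-1/d$, throughout $[T,2T)$, the single-modal encoder has $\Lt\ge0.01$ and the multi-modal encoder has $\Lt=o(1)$.
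\end{theorem}

For example, the size conditions hold for $m=n$, $d=n^5$, $\alpha=1/n$ and fixed $\varepsilon$.

\section{Proof Roadmap}

Divide all inputs by $\sigma_\xi\sqrt d$ and multiply all weights by $\sigma_\xi\sqrt{d/\tau}$. Margins and test errors are unchanged if we then set $\tau=1$. From now on,
\[
\sigma_\xi^2=1/d,\qquad \|\bmu\|^2=\kappa/n,\qquad \sigma_0=\alpha,\qquad \eta=\beta nm .
\]
In the proofs, $\tO$ hides a power of $\Lambda$ whose exponent \emph{does not depend on $K$}. So $\tO(\delta)$ is below any prescribed power of $1/\Lambda$ once $K$ is large.

Write $z_{ri}=\ip{\bw_r}{\bxi_i}$, $u_{ri}=\sigma(z_{ri})$ and $s_r=\ip{\bw_r}{\bmu}$. Define
\[
p_{ij}=\frac{e^{-D_{ij}}}{1+\sum_{l\in N_i}e^{-D_{il}}},\qquad q_i=\sum_{j\in N_i}p_{ij},\qquad Q_y=\frac1n\sum_{i:y_i=y}q_i,\qquad Q_0=0 .
\]
Tildes denote the same quantities for the second encoder, except that we normalize $\widetilde s_r=\ip{\widetilde\bw_r}{\widetilde\bmu}/C_\mu$. Negatives have the opposite label and $\sigma(x)-\sigma(-x)=x$, so a gradient step is
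\begin{equation}\label{eq:gd}
\bw_r^+=\bw_r+\beta\sum_i\mathbf 1_{z_{ri}>0}\Big(q_i\widehat u_{ri}-\sum_{j\in N_i}p_{ij}u'_{rj}\Big)\bxi_i+\beta\lambda Q_{\sgn s_r}s'_r\frac{\bmu}{\|\bmu\|^2}.
\end{equation}
With one modality, $\widehat u_{ri}=\sigma(\ip{\bw_r}{\bxi_i+\beps_i})$ and $(u',s',\lambda)=(u,s,\kappa)$. With two, $\widehat u=\widetilde u$ and $(u',s',\lambda)=(\widetilde u,\widetilde s,\kappa C_\mu)$. The update of $\widetilde\bw_r$ has the symmetric noise term and the signal term $\beta n\widetilde Q_{\sgn\widetilde s_r}s_r\widetilde\bmu$.

Call the run \emph{bounded before $t$} if all ReLU outputs on training patches, including augmented ones, are at most $\Lambda^4$ at times before $t$, and $\sum_{t'<t}\beta q_i^{(t')}\le\Lambda^2$ for all $i$. We will prove that the run is bounded before $2T$ and that
\begin{equation}\label{eq:goal}
\sum_{t<2T}\beta q_i^{(t)}=O(\Lambda),\qquad D_{ij}^{(t)}\ge-1\quad(t<2T).
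\end{equation}
With two modalities, both the definition and \eqref{eq:goal} apply to each encoder.

\textbf{Convergence.} The loss of sample $i$ is $-\log(1-q_i)$. It is at most $2q_i$ if $q_i\le1/2$, and at most $\log(1+en)$ in any case by \eqref{eq:goal}. Hence it is $O(\Lambda q_i)$, and $\sum_{t<2T}L^{(t)}=O(\Lambda^2/\beta)$. At most $O(\Lambda^2/(\beta\varepsilon))=O(T/\Lambda)$ of these times have $L>\varepsilon$. So \eqref{eq:goal} implies part (1) of Theorems~\ref{thm:single} and~\ref{thm:multi}.

\subsection{Proof Sketch for Single-modal Learning}

The positive pair multiplies $u_{ri}$ by $1+\beta q_i$, and the negative pairs subtract a nonnegative amount. Successive subtractions merge into one threshold, because
\begin{equation}\label{eq:relu}
\sigma(\sigma(x)-b)=\sigma(x-b)\qquad(b\ge0).
\end{equation}
While the margins are small, all thresholds follow one scalar recursion, which makes the activations sparse. After that, different samples overlap too little to disturb each other. The negative pairs do have a leading-order effect. (Appendix C.1.2 of \cite{huang} discards them by bounding a sum of about $n/4$ half-normal variables of scale $\alpha$ by $\tO(\alpha\sqrt n)$, but that sum has order $\alpha n$.)

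\begin{lemma}\label{lem:single}
Under the hypotheses of Theorem~\ref{thm:single}, on the event of Lemma~\ref{lem:conc}, the run is bounded before $2T$, \eqref{eq:goal} holds, and $\max_r|s_r^{(t)}|\le n^{-1/2}$ for $t<2T$.
\end{lemma}

\subsection{Proof Sketch for Multi-modal Learning}

Here the signal grows at more than twice the rate of the noise. The noise therefore stays negligible, and all samples in a class have nearly the same margin. One induction covers the whole run.

\begin{lemma}\label{lem:multi}
Under the hypotheses of Theorem~\ref{thm:multi}, on the event of Lemma~\ref{lem:conc}, the run is bounded before $2T$ and \eqref{eq:goal} holds. For each sign $y$ and each $t\in[T,2T)$, at least $m/50$ neurons satisfy $ys_r^{(t)}\ge1/(2\Lambda)$.
\end{lemma}

\subsection{Proof Sketch for the Downstream Task}

All downstream claims follow by estimating the two sides of the next inequality.

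\begin{lemma}\label{lem:head}
For any $\bW$, with $\Pi$ the orthogonal projection onto its row space,
\[
\frac12P\big(\sqrt d\,\|\Pi\bnu\|\big)\le\Lt\le\frac{4\|\bW\|^2}{d\,\min_{y=\pm1}\|\sigma(y\bW\bnu)\|^2}.
\]
\end{lemma}

\section{Conclusions}

The mechanism proposed in \cite{huang} has a short proof in terms of amplitudes and thresholds. A stronger second modality does give a downstream advantage. To exhibit it, we needed a test signal whose overlap with the training signal is larger than the original statement allows.

\appendix

\section{Limitations}

We neither prove nor refute the multi-modal training claim for $\delta/\sqrt n<\alpha\le\delta$. We also do not treat training for $\kappa$ outside the stated ranges, or for $M<\delta^{-2}$. The argument of \cite{huang} does not cover these cases either. Our upper bounds on $\Lt$ give the existence of a good head, and do not bound the number of labels needed to learn it.

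\section{Preliminary Lemmas}

Write $\bnu=a\bmu+\bnu_\perp$ with $\bnu_\perp\perp\bmu$. Besides the usual scalar tail bounds, we use two standard Gaussian facts.
\begin{itemize}[leftmargin=*]
\item An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ (the Poincar\'e inequality).
\item For $N\le N'$, the $N$ singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt N+x$ of $\sqrt{N'}$, with probability at least $1-2e^{-x^2/2}$ \cite[Corollary 5.35]{vershynin}.
\end{itemize}

\begin{lemma}\label{lem:conc}
There are independent standard Gaussians $g_{ri}$ such that the following hold with probability $1-O(d^{-2})$, for all indices and for $\bv\in\{\bmu,\bnu_\perp\}$. The analogues of (a) and (b) hold for the second modality.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\ip{\bxi_i}{\bxi_j}-\mathbf 1_{i=j}$ and $\ip{\bxi_i}{\beps_j}$ are $\tO(d^{-1/2})$. Also $\ip{\bxi_i}{\bv}$ and $\ip{\beps_i}{\bv}$ are $\tO(\|\bv\|d^{-1/2})$.
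\item $\ip{\bw_r^{(0)}}{\bxi_i}=\alpha(g_{ri}+\tO(\delta))$ and $g_{ri}=O(\sqrt\Lambda)$. Also $\ip{\bw_r^{(0)}}{\bv}=O(\alpha\|\bv\|\sqrt\Lambda)$, $\ip{\bw_r^{(0)}}{\beps_i}=\tO(\delta\alpha)$ and $\|\bW^{(0)}\|^2=O(\alpha^2(d+m))$.
\item Each class has $(1/2+\tO(\delta))n$ samples. For each sign $y$, at least $m/50$ neurons satisfy $\min\{ys_r^{(0)},y\widetilde s_r^{(0)}\}\ge\alpha\|\bmu\|$; call them \emph{$y$-good}. At least $m/50$ neurons satisfy $y\ip{\bw_r^{(0)}}{\bnu}\ge\alpha\|\bnu\|$.
\item Uniformly in $\theta\ge-1$ and $i\ne l$, the averages
\[
\frac1{|N_i|}\sum_{j\in N_i}\sigma(g_{rj}-\theta),\qquad \frac1m\sum_r\sigma(g_{ri}-\theta)^2,\qquad \frac1m\sum_r\sigma(g_{ri}-\theta)\sigma(g_{rl}-\theta)
\]
are within $\tO(\delta)$ of $\phi(\theta)$, $\psi(\theta)$ and $\phi(\theta)^2$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Gaussian and chi-square tails and a union bound. It shows that the Gram matrix $\Gamma$ of the $\bxi_i$ has $\|\Gamma-\mathbf I\|=\tO(n/\sqrt d)=\tO(\delta)$. Define $\mathbf g_r=\alpha^{-1}\Gamma^{-1/2}(\ip{\bw_r^{(0)}}{\bxi_i})_{i\le n}$. Given the data, these are independent standard Gaussian vectors, and each coordinate of $(\Gamma^{1/2}-\mathbf I)\mathbf g_r$ has standard deviation $\tO(\delta)$. Gaussian tails and the singular value bound now give (b). Part (c) is Hoeffding's inequality, since $P(1)^2>0.025$.

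For (d), apply Bernstein's inequality to the independent sub-exponential summands, at each point of a grid of mesh $\delta$ in $[-1,\Lambda]$. The averages are nonnegative and nonincreasing in $\theta$. Their means are $O(1)$-Lipschitz and are $O(\delta)$ at $\Lambda$. So the bounds extend to all $\theta\ge-1$.
\end{proof}

We work on this event from now on.

\begin{lemma}\label{lem:dec}
Suppose the run is bounded before $t$. At all times up to $t$,
\begin{equation}\label{eq:drift}
\ip{\bw_r}{\beps_i}=\tO(\delta\alpha),\quad \ip{\bw_r-\bw_r^{(0)}}{\bnu_\perp}=\tO(\delta\alpha\|\bnu\|),\quad \|\bW\|^2=O(\alpha^2d)+\tO(mn).
\end{equation}
The steps before $t$ satisfy
\begin{align}
z_{ri}^+&=z_{ri}+\beta\mathbf 1_{z_{ri}>0}\Big(q_iu'_{ri}-\sum_{j\in N_i}p_{ij}u'_{rj}\Big)+E_{ri},&\sum_{t'<t}|E_{ri}^{(t')}|&=\tO(\delta\alpha),\label{eq:noise}\\
s_r^+&=s_r+\beta\lambda Q_{\sgn s_r}s'_r+E_r,&\sum_{t'<t}|E_r^{(t')}|&=\tO(\delta\alpha\|\bmu\|).\label{eq:signal}
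\end{align}
With two modalities, \eqref{eq:noise} and \eqref{eq:signal} also hold with the modalities exchanged.
\end{lemma}

\begin{proof}
Summed over the steps before $t$, the absolute coefficients in \eqref{eq:gd} are at most $\Lambda^6$ for each $\bxi_i$ and $n\Lambda^6$ for $\bmu$. Take inner products with $\bxi_i$, $\beps_i$, $\bmu$ and $\bnu_\perp$. By Lemma~\ref{lem:conc}(a), the errors caused by non-orthogonality and by $\|\bxi_i\|\ne1$ total $\tO(n/\sqrt d)=\tO(\delta\alpha)$, with an extra factor $\|\bmu\|$ or $\|\bnu_\perp\|$ in the last two cases. In particular $\widehat u_{ri}=u'_{ri}+\tO(\delta\alpha)$. Making this replacement costs $\tO(\delta\alpha)$ in total, because $\sum\beta q_i\le\Lambda^2$. Finally, $\|\Gamma\|\le2$ gives $\|\bw_r-\bw_r^{(0)}\|=\tO(\sqrt n)$, so $\|\bW-\bW^{(0)}\|^2=\tO(mn)$.
\end{proof}

We will repeatedly use two elementary facts. First, for $c\ge0$,
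\begin{equation}\label{eq:log}
c/(1+c)\le\log(1+c)\le c .
\end{equation}
Second, if $x^+\le(1+c)x+|E|$ at every step, with $c\ge0$ depending on the step, then $x^{(t)}\le(x^{(0)}+\sum|E|)\prod(1+c)$. The same holds with the inequalities reversed and $-|E|$ in place of $|E|$.

\begin{proof}[Proof of Lemma~\ref{lem:head}]
Let $\bx=(\bnu,\bzeta)$. Then $\bx$ and $-\bx$ have the laws of the two test classes, and $\bh(\bx)-\bh(-\bx)=\bW(\bnu+\bzeta)$. A head $\bc$ therefore errs on at least one of them whenever $\ip{\bW^\top\bc}{\bnu+\bzeta}\le0$. Since $\bW^\top\bc$ lies in the row space, this event has probability at least $P(\sqrt d\|\Pi\bnu\|)$. This proves the lower bound. (When $\bW^\top\bc\ne0$, the same argument works without counting ties as errors.)

For the upper bound, let $\overline\bh$ be the mean test embedding, so that $\mathbb E[\bh\mid y]=\overline\bh+y\bW\bnu/2$. Let $\bc$ be the component of $\bW\bnu$ orthogonal to $\overline\bh$. Given $y$, the variable $y\ip{\bc}{\bh}$ has mean $\|\bc\|^2/2$, and variance at most $\|\bc\|^2\|\bW\|^2/d$ by the Poincar\'e inequality. Chebyshev's inequality bounds the error by $4\|\bW\|^2/(d\|\bc\|^2)$. The entries of $\overline\bh$ are nonnegative, so subtracting a multiple of it from $\bW\bnu$ either shrinks no positive entry or shrinks no negative entry. Hence $\|\bc\|\ge\min_y\|\sigma(y\bW\bnu)\|$.
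\end{proof}

\section{Single-modal Contrastive Learning: Proof of Theorem~\ref{thm:single}}

Put $\beta'=\beta/(1+\beta)$, and define the reference threshold by $\theta_0=0$ and $\theta_{t+1}=\theta_t+\beta'\phi(\theta_t)$.

\begin{lemma}\label{lem:theta}
$P(\theta_t)\asymp1/(1+\beta t)$, with absolute constants.
\end{lemma}

\begin{proof}
For $\theta\ge0$, the Gaussian tail estimates $P(\theta)\asymp e^{-\theta^2/2}/(1+\theta)$ and $\phi(\theta)\asymp e^{-\theta^2/2}/(1+\theta)^2$ give $(1/P)'\asymp1/\phi$. The interval $[\theta_t,\theta_{t+1}]$ has length $O(1/(1+\theta_t))$, so $\phi$ varies on it by a bounded factor. Thus $1/P(\theta_{t+1})-1/P(\theta_t)\asymp\beta$.
\end{proof}

We now prove Lemma~\ref{lem:single}. Define the amplitudes $A_i^{(t)}=\alpha\prod_{t'<t}(1+\beta q_i^{(t')})$. We show by induction on $t\le2T$ that the run is bounded before $t$ and that, at all times up to $t$,
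\begin{equation}\label{eq:ind}
A_i\le\Lambda^3\quad\text{and}\quad A_i\le2A_l\qquad\text{for all }i,l .
\end{equation}
This is clear for $t=0$. Assume it for some $t<2T$. The estimates below then hold at all times up to $t$.

\emph{Signal learning.} By \eqref{eq:log} and $\alpha\ge d^{-1/2}$,
\begin{equation}\label{eq:clock}
\sum_{t'<t}\beta q_i^{(t')}\le(1+\beta)\log(\Lambda^3/\alpha)=O(\Lambda).
\end{equation}
For each sign $y$, \eqref{eq:signal} gives $\sigma(ys_r^+)\le(1+\beta\kappa Q_y)\sigma(ys_r)+|E_r|$. Since $\kappa(1+\beta)(1/2+\tO(\delta))\le0.95$ and $\alpha\le\delta$,
\begin{equation}\label{eq:small}
|s_r|\le\tO(\alpha\|\bmu\|)(\Lambda^3/\alpha)^{0.95}\le n^{-1/2}.
\end{equation}

\emph{Noise memorization.} Put $f_{ri}=u_{ri}/A_i$ and $\omega_{ij}=\beta p_{ij}A_j/A_i^+$. Applying $\sigma$ to \eqref{eq:noise} shows that $f_{ri}^+$ is within $|E_{ri}|/\alpha$ of $\sigma(f_{ri}-\sum_{j\in N_i}\omega_{ij}f_{rj})$. This includes the case $z_{ri}\le0$, where the last expression is zero. Since $\sigma$ is $1$-Lipschitz, \eqref{eq:relu} yields
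\begin{equation}\label{eq:form}
f_{ri}^{(t)}=\sigma(g_{ri}-\theta_{ri}^{(t)})+\tO(\delta),\qquad
\theta_{ri}^{(t)}=\sum_{t'<t}\sum_{j\in N_i}\omega_{ij}^{(t')}f_{rj}^{(t')}\ge0 .
\end{equation}
In particular $u_{ri}=O(A_i\sqrt\Lambda)$. With \eqref{eq:drift}, \eqref{eq:clock} and \eqref{eq:small}, this shows that the run is bounded before $t+1$.

Write $\bff_i=(f_{ri})_{r\le m}$ and $\ip{\cdot}{\cdot}_m=\ip{\cdot}{\cdot}/m$, with norm $\|\cdot\|_m$. By \eqref{eq:drift} and \eqref{eq:small},
\begin{equation}\label{eq:margin}
D_{ij}=A_i^2\|\bff_i\|_m^2-A_iA_j\ip{\bff_i}{\bff_j}_m+\tO(\delta).
\end{equation}
It remains to prove \eqref{eq:ind} at time $t+1$. Let $t_1$ be the first time with $\alpha(1+\beta)^{t_1}\ge\Lambda^{-k}$. The absolute constant $k$ is chosen below, and $K$ is chosen after it. Since $d^{-1/2}\le\alpha\le\delta$,
\begin{equation}\label{eq:t1}
(K-k)\log\Lambda\le\beta t_1\le\Lambda .
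\end{equation}

\subsection{First Stage}

Let $t<t_1$. Then $A_i\le\Lambda^{-k}$, so $D_{ij}=O(\Lambda^{1-2k})$. Hence $q_i=1-O(1/M)$ and $p_{ij}=(1+O(\Lambda^{1-2k}))/|N_i|$. It follows that
\[
A_i^{(t+1)}=(1+\tO(\delta))\,\alpha(1+\beta)^{t+1},\qquad \omega_{ij}=\frac{\beta'}{|N_i|}\big(1+O(\Lambda^{1-2k})\big).
\]
The first identity gives \eqref{eq:ind} at time $t+1$.

For use in the second stage, we bound $\Delta_t=\max_{r,i}|\theta_{ri}^{(t)}-\theta_t|$. Suppose $\Delta_t\le1/\Lambda$. By \eqref{eq:form} and Lemma~\ref{lem:conc}(d), the increment of $\theta_{ri}$ lies between $\beta'\phi(\theta_t+\Delta_t)$ and $\beta'\phi(\theta_t-\Delta_t)$, up to $O(\beta\Lambda^{1-2k})$. Since $\phi'=-P$ and $|\phi''|\le1$,
\[
\Delta_{t+1}\le\big(1+\beta P(\theta_t)+\beta/\Lambda\big)\Delta_t+O(\beta\Lambda^{1-2k}).
\]
We have $\Delta_0=0$, and $\sum_{t<t_1}\beta P(\theta_t)=O(\log\Lambda)$ by Lemma~\ref{lem:theta} and \eqref{eq:t1}. So $\Delta_{t+1}\le\Lambda^{C_0-2k}$, where $C_0$ is an absolute constant independent of $k$ and $K$. Fix $k\ge C_0/2+3$. The supposition $\Delta_t\le1/\Lambda$ then persists, and $\Delta_{t_1}\le\Lambda^{-6}$.

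\subsection{Second Stage}

Let $t\ge t_1$. In this subsection $P,\phi,\psi$ denote their values at $\theta_{t_1}$. Cauchy--Schwarz gives $\phi^2\le P\psi$. Also $\phi\ge P^2/2$, because $\phi$ is the integral of the $1$-Lipschitz Gaussian tail. By Lemma~\ref{lem:theta} and \eqref{eq:t1}, with absolute constants,
\begin{equation}\label{eq:sparse}
\frac1\Lambda\lesssim P\lesssim\frac1{(K-k)\log\Lambda},\qquad \psi\gtrsim\Lambda^{-3}.
\end{equation}
Put $\bv_i=(\sigma(g_{ri}-\theta_{t_1}))_{r\le m}$ and $\bb_i=\sum_{t_1\le t'<t}\sum_{j\in N_i}\omega_{ij}^{(t')}\bff_j^{(t')}$. By \eqref{eq:form} and the bound on $\Delta_{t_1}$, coordinatewise,
\[
\bv_i-\bb_i-2\Lambda^{-6}\le\bff_i\le\bv_i+2\Lambda^{-6}.
\]
Since $\Lambda^{-6}=o(P\psi)$, the upper bound and Lemma~\ref{lem:conc}(d) give, for $j\ne i$ and throughout $[t_1,t]$,
\[
\|\bff_i\|_m^2\le1.01\psi,\qquad \ip{\bv_i}{\bff_j}_m\le2P\psi,\qquad \ip{\bff_i}{\bff_j}_m\le2P\psi .
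\]
By \eqref{eq:log} and \eqref{eq:ind}, the weights $\omega_{ij}^{(t')}$ in $\bb_i$ sum to at most $2\log(A_i^{(t)}/A_i^{(t_1)})\le2(k+4)\log\Lambda$. So $\ip{\bv_i}{\bb_i}_m\le4(k+4)P\psi\log\Lambda\le0.01\psi$, by \eqref{eq:sparse} with $K$ large. The lower bound on $\bff_i$ now gives
\[
\|\bff_i\|_m^2\ge2\ip{\bv_i}{\bff_i}_m-\|\bv_i\|_m^2\ge0.97\psi .
\]
Insert these estimates in \eqref{eq:margin}. Its error term is negligible against $\psi A_i^2\gtrsim\Lambda^{-3-2k}$, and $P=o(1)$, so
\begin{equation}\label{eq:two}
0.9\,\psi A_i^2\le D_{ij}\le1.1\,\psi A_i^2 .
\end{equation}

Both parts of \eqref{eq:ind} follow from \eqref{eq:two} and the identity $q_i/(1-q_i)=\sum_{j\in N_i}e^{-D_{ij}}$.

\emph{Balance.} If $A_i<1.5A_l$, one step leaves $A_i/A_l$ below $1.5(1+\beta)<2$. If $A_i\ge1.5A_l$, every margin of $i$ exceeds every margin of $l$ by at least $0.9\psi A_l^2$. This is larger than $\log(|N_i|/|N_l|)=\tO(\delta)$. So $q_i\le q_l$, and $A_i/A_l$ does not increase.

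\emph{Boundedness.} At any step with $A_i\ge\Lambda^3/4$ we have $q_i\le ne^{-\Omega(\Lambda^3)}\le1/(2\beta T)$. All such steps together multiply $A_i$ by at most $e$. Hence $A_i^{(t+1)}\le e(1+\beta)\Lambda^3/4<\Lambda^3$.

This closes the induction. The margins are at least $-1$ in both stages, so \eqref{eq:clock} and \eqref{eq:small} prove Lemma~\ref{lem:single}, and with it Theorem~\ref{thm:single}(1). \qed

\subsection{Downstream Task Performance}\label{sec:down}

By \eqref{eq:gd}, the rows of $\bW$ stay in the span of $\bmu$, the $\bxi_i$ and the $\bw_r^{(0)}$. This span is $\mathbb R\bmu\oplus V$, where $V$ is a uniformly random subspace of $\bmu^\perp$ of dimension $N=\min\{m+n,d-1\}$. The squared norm of the projection of a fixed unit vector of $\bmu^\perp$ onto $V$ has the law of $\sum_{l\le N}Z_l^2/\sum_{l<d}Z_l^2$, with $Z_l$ independent standard Gaussians. It is $O(N/d)$ with probability $1-e^{-\Omega(n)}\ge1-d^{-2}$. Then \eqref{eq:old} and \eqref{eq:norm} give
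\[
d\|\Pi\bnu\|^2\le d\ip{\bnu}{\bmu}^2/\|\bmu\|^2+O(N\|\bnu\|^2)=O(1).
\]
Lemma~\ref{lem:head} proves Theorem~\ref{thm:single}(2). \qed

\section{Multi-modal Contrastive Learning: Proof of Theorem~\ref{thm:multi}}

\subsection{Dynamics of Signal Learning and Noise Memorization}

We prove Lemma~\ref{lem:multi}. Here $\lambda=\kappa C_\mu\ge4.5$ and $\beta\lambda\le1$. For each sign $y$, define
\[
S_y=\frac{C_\mu}m\sum_r\sigma(ys_r)\sigma(y\widetilde s_r),\qquad \pi_y=\frac M{M+e^{S_y}},\qquad
G_y^{(t)}=\alpha\|\bmu\|\prod_{t'<t}\Big(1+\frac{\beta\lambda}2\pi_y^{(t')}\Big).
\]
We show by induction on $t\le2T$ that the run is bounded before $t$, that $G_y^{(t)}\le\Lambda$, and that at all times before $t$,
\begin{equation}\label{eq:sync}
q_i/\pi_{y_i}\ \text{ and }\ \widetilde q_i/\pi_{y_i}\ \text{ lie in }[1-\Lambda^{-2},1+\Lambda^{-2}].
\end{equation}
This is clear for $t=0$. Assume it for some $t<2T$. By \eqref{eq:log} and $2/\lambda+\beta\le1/2$,
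\begin{equation}\label{eq:clock2}
\sum_{t'<t}\beta\pi_y^{(t')}\le\frac12\log\frac{\Lambda}{\alpha\|\bmu\|}=O(\Lambda).
\end{equation}
Both $Q_y$ and $\widetilde Q_y$ are $(1+O(\Lambda^{-2}))\pi_y/2$ before time $t$. By \eqref{eq:clock2}, relative errors of this size in the rates change the products below by a factor $1+o(1)$.

\emph{Noise memorization.} Drop the negative terms in \eqref{eq:noise}. Apart from the errors, $\max\{u_{ri},\widetilde u_{ri}\}$ grows by a factor of at most $1+\beta\max\{q_i,\widetilde q_i\}$ per step. By \eqref{eq:clock2} and $\alpha\sqrt n\le\delta$,
\begin{equation}\label{eq:noise2}
\max\{u_{ri},\widetilde u_{ri}\}\le\tO(\alpha)\Big(\frac\Lambda{\alpha\|\bmu\|}\Big)^{1/2}=\tO(\sqrt\delta).
\end{equation}

\emph{Signal learning.} Apart from the errors, \eqref{eq:signal} is the map
\[
(s,\widetilde s)\mapsto(s+c\,\widetilde s,\ \widetilde s+\widetilde c\,s),\qquad c=\beta\lambda Q_{\sgn s}\in[0,1],\quad \widetilde c=\beta\lambda\widetilde Q_{\sgn\widetilde s}\in[0,1].
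\]
It has three properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It multiplies $X=\max\{ys,y\widetilde s,0\}$ by at most $1+\beta\lambda\max\{Q_y,\widetilde Q_y\}$. Indeed, if $ys>0$ then $c=\beta\lambda Q_y$, and if $ys\le0$ then $y(s+c\widetilde s)\le X$. The other coordinate is symmetric.
\item It multiplies $\min\{ys,y\widetilde s\}$, when this is positive, by at least $1+\beta\lambda\min\{Q_y,\widetilde Q_y\}$.
\item It does not increase the $\ell_\infty$ distance to the set $\{s\widetilde s\ge0\}$. This set is invariant, and outside it the distance is $\min\{|s|,|\widetilde s|\}$. There the coordinate of larger modulus cannot cross zero, so either the image is in the set or neither modulus increases.
\end{enumerate}
The errors sum to $\tO(\delta\alpha\|\bmu\|)$. With Lemma~\ref{lem:conc}(b,c), these properties give, at all times up to $t$,
\begin{align}
\max\{ys_r,y\widetilde s_r\}&\le O(\sqrt\Lambda)\,G_y&&\text{for all }r,\label{eq:up}\\
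\min\{ys_r,y\widetilde s_r\}&\ge G_y/2&&\text{for $y$-good }r,\label{eq:low}\\
\min\{|s_r|,|\widetilde s_r|\}&=\tO(\alpha\|\bmu\|)&&\text{whenever }s_r\widetilde s_r<0.\label{eq:mis}
\end{align}

\emph{Closing the induction.} By \eqref{eq:sync}--\eqref{eq:up}, the run is bounded before $t+1$. By \eqref{eq:noise2}, the noise contributes $\tO(\delta)$ to each similarity. By \eqref{eq:up} and \eqref{eq:mis}, the signal contributes $\tO(\delta)$ to the similarity of each negative pair. Therefore
\[
D_{ij}=S_{y_i}+\tO(\delta),\qquad \widetilde D_{ij}=S_{y_i}+\tO(\delta).
\]
These margins are at least $-1$. Since $|N_i|=(1+\tO(\delta))M$, they also give \eqref{eq:sync} at time $t$. By \eqref{eq:low}, $S_y\ge G_y^2/200$. So at any step with $G_y\ge\Lambda/5$ we have $\pi_y\le Me^{-\Omega(\Lambda^2)}\le1/(\beta\lambda T)$. All such steps together multiply $G_y$ by at most $e$, and $G_y^{(t+1)}\le1.5e\Lambda/5<\Lambda$. This closes the induction and proves \eqref{eq:goal}.

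Finally, suppose $G_y^{(T)}<1/\Lambda$. Then \eqref{eq:up} gives $S_y\le1$, and so $\pi_y\ge1/2$, at all times before $T$. This contradicts \eqref{eq:clock2}, because $\beta T\ge\Lambda^3$. Thus $G_y\ge1/\Lambda$ from time $T$ on. Now \eqref{eq:low} completes the proof of Lemma~\ref{lem:multi}, and with it Theorem~\ref{thm:multi}(1). \qed

\subsection{Downstream Task Performance}

By Lemma~\ref{lem:conc}(b), \eqref{eq:drift} and \eqref{eq:new},
\[
\ip{\bw_r}{\bnu}=as_r+\tO(\alpha\|\bnu\|)=a\big(s_r+\tO(\delta)\big).
\]
Lemma~\ref{lem:multi} then gives $\min_y\|\sigma(y\bW\bnu)\|^2\gtrsim ma^2/\Lambda^2$ throughout $[T,2T)$. By Lemma~\ref{lem:head}, \eqref{eq:drift} and \eqref{eq:new},
\[
\Lt\le\tO\Big(\frac{\alpha^2/m+n/d}{a^2}\Big)=\tO(\delta^2)=o(1).
\]
This proves Theorem~\ref{thm:multi}(2). \qed

\section{Counterexamples and Separation}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
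(a) For $\bnu=\bmu/\sqrt d$ we have $\sqrt d\|\Pi\bnu\|\le\|\bmu\|=\sqrt{\kappa/n}=o(1)$. Lemma~\ref{lem:head} gives $\Lt\ge1/4-o(1)$. The argument of Appendix~\ref{sec:down} uses only the span of the updates, so it applies to multi-modal training too.

(b) Here $\bnu=\bnu_\perp$, and the run is bounded by Lemma~\ref{lem:single}. Lemma~\ref{lem:conc}(c) and \eqref{eq:drift} give $\min_y\|\sigma(y\bW\bnu)\|^2\gtrsim m\alpha^2/n$. By Lemma~\ref{lem:head},
\[
\Lt\le O(n/m)+\tO\big(n^2/(\alpha^2d)\big)=O(n/m)+\tO(\delta^2)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Here $a=\alpha\sqrt{n/m}$. Divided by $a$, the three terms in \eqref{eq:new} are $n^{-1/2}$, $\alpha\|\bmu\|$ and $\sqrt m/(\alpha\sqrt d)$. Each is at most $\delta$, so Theorem~\ref{thm:multi} gives the multi-modal claim.

For the single-modal encoder, note that training does not change $\bW$ on the orthogonal complement of $\bmu,\bxi_1,\dots,\bxi_n$. Given the data, this restriction is an $m\times(d-n-1)$ matrix of independent $\mathcal N(0,\alpha^2)$ entries. Since $m\le n^2=o(d)$, the singular value bound gives $\bW\bW^\top\succeq(\alpha^2d/4)\mathbf I$ at all times, with probability $1-e^{-\Omega(d)}$. By Lemma~\ref{lem:single}, $\|\bW\bnu\|\le a\sqrt{m/n}=\alpha$. Hence $\sqrt d\|\Pi\bnu\|\le2\|\bW\bnu\|/\alpha\le2$, and Lemma~\ref{lem:head} gives $\Lt\ge P(2)/2>0.01$. The events used for the two encoders fail with total probability $O(d^{-2})\le1/d$.
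\end{proof}

\end{document}
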